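\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\Omega}
\newcommand{\dO}{{\partial\Omega}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp regularity and illumination-independent Picard rates\\ for two-photon photoacoustic tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly which boundary illuminations produce a strong solution of the semi-linear diffusion equation of two-photon photoacoustic tomography. In every dimension and for every $1<p<\infty$, there is a solution in $W^{2,p}$ if and only if the illumination lies in $W^{2-1/p,p}\cap L^{2p-1/2}$. The solution is unique and obeys a two-sided estimate. The characterization extends to all monotone absorption laws with the doubling property. We also identify the exact convergence rate of the Picard solver for the two-photon model. The rate stays below one, uniformly over all illuminations, whenever the domain supports Hardy's inequality. In two and three dimensions this condition is also necessary, provided that the boundary has no portion of zero capacity. For a homogeneous convex medium, the worst rate equals $24/25$. These results strengthen the existence theorem and the convergence theorem of Gupta, Mishra and Roy.
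\end{abstract}

\section{Introduction}
Photoacoustic tomography forms images of optical absorption from the ultrasound that tissue emits when it is heated by light. In two-photon photoacoustic tomography (2P-PAT), part of the absorption is quadratic in the light intensity. Ren and Zhang \cite{RZ} model the photon density $u$ in a medium $\O\subset\R^n$ by
\begin{equation}\label{eq:2P}
-\nabla\cdot(D\nabla u)+\sigma u+\mu|u|u=0\quad\text{in }\O,\qquad u=g\quad\text{on }\dO .
\end{equation}
Here $D$ describes diffusion, $\sigma$ and $\mu$ describe absorption of one and of two photons, and $g$ is the illumination. The resulting pressure is $\Hc=\Gamma(\sigma u+\mu|u|u)$, with a Gr\"uneisen coefficient $\Gamma$ that lies between two positive constants. The quadratic effect becomes visible only under strong illumination. It is therefore important to understand \eqref{eq:2P}, and the schemes used to solve it, when $g$ is large.

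Existence and uniqueness for \eqref{eq:2P} were obtained in \cite{RZ} by a variational argument. Gupta, Mishra and Roy \cite{GMR} base their reconstruction method on two further theorems. The main one \cite[Theorem 3.2]{GMR} gives a unique solution in $H^2(\O)$ when $n=2$, $D$ is Lipschitz, $\sigma,\mu\in H^1(\O)$ lie between positive constants, and $0\le g\in H^{3/2}(\dO)$. The other \cite[Theorem 4.1]{GMR} concerns the Picard scheme in which $u^2$ is replaced by $u_ku_{k+1}$. Its proof produces the contraction factor $C\|\mu\|_\infty\|g\|_\infty$, and so it requires small data. Related transport and diffusion models, including multi-photon absorption, are analyzed in \cite{LRZ,RZh}.

Equations with absorption also have a large general literature. The $L^1$ theory goes back to Brezis and Strauss \cite{BS}. Measure data and the classification of positive solutions by their boundary traces are treated in \cite{Marcus,MV}, and solvability in Sobolev--Besov scales is studied in \cite{DM}. The work closest in spirit to our regularity theorem is that of Denk, Gmeineder and Stephan \cite{DGS}, who describe the traces of the first order space $W^{1,p}\cap L^q$ by an additional integrability condition on the boundary. Monotone iterations for $\Delta u=u^2$ and its discretizations are classical \cite{AP,Ish,McA}, and we claim no novelty for the bracketing of the Picard iterates or for their mere convergence. Recent quantitative analyses, such as \cite{BBIMP}, use damped iterations whose contraction factors depend on a local Lipschitz constant, and hence on the size of the data.

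To our knowledge, these works leave three questions unanswered. First, which illuminations give a strong solution? Second, how large is that solution in terms of $g$? Third, does the Picard scheme become arbitrarily slow as $g$ grows? Our main result, Theorem \ref{th:main}, answers the first two. For \eqref{eq:2P}, with merely measurable $\sigma$ and $\mu$, it states that
\begin{equation}\label{eq:intro}
\|u\|_{W^{2,p}(\O)}^p\asymp\|g\|^p_{W^{2-1/p,p}(\dO)}+\int_\dO|g|^{2p-1/2}\,dS,\qquad n\ge2,\quad 1<p<\infty,
\end{equation}
and that a solution in $W^{2,p}(\O)$ exists exactly when the right side is finite. It follows that the conclusion of \cite[Theorem 3.2]{GMR} is true for $n\le8$ and false for $n\ge9$. In the plane, the new information is the estimate: the $H^2$ norm grows like the power $7/4$ of the amplitude of $g$, whereas the maximum principle gives only the upper bound with power $2$. Theorems \ref{th:picard}, \ref{th:hardy} and \ref{th:24} answer the third question. On a Lipschitz domain, for instance, a single geometric rate serves all bounded non-negative illuminations and initial guesses. For a homogeneous convex medium the best such asymptotic rate is $24/25$.

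Section \ref{sec:problem} sets up the problem for a general absorption law. Section \ref{sec:theory} proves the main theorem. Section \ref{sec:scheme} analyzes the Picard scheme, and Section \ref{sec:explicit} computes explicit rates. Section \ref{sec:concl} contains concluding remarks.

\section{A boundary value problem}\label{sec:problem}
Throughout, $\O\subset\R^n$, $n\ge2$, is a bounded connected open set, and $\delta(x)=\operatorname{dist}(x,\dO)$. The coefficient $D$ is a scalar or a symmetric matrix with $a_DI\le D\le b_DI$, where $a_D>0$. The functions $\sigma,\mu$ are measurable, with $0\le\sigma\le b_\sigma$ and $0<a_\mu\le\mu\le b_\mu$. We write $A=-\nabla\cdot(D\nabla\,\cdot\,)$.

In this section and the next, $\dO$ is of class $C^{1,1}$ with outer normal $\nu$, and $D\in W^{1,\infty}(\O)$. We consider
\begin{equation}\label{eq:gen}
Au+\Sigma(x,|u|)\,u=0\quad\text{in }\O,\qquad u=g\quad\text{on }\dO .
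\end{equation}
The total absorption $\Sigma(x,t)\ge0$ is measurable in $x$, and continuous and non-decreasing in $t\ge0$. We assume that there are a non-decreasing function $\beta:[0,\infty)\to[1,\infty)$ and a constant $K\ge1$ such that
\begin{equation}\label{eq:H}
K^{-1}\beta(t)\le1+\Sigma(x,t)\le K\beta(t),\qquad \beta(2t)\le K\beta(t).
\end{equation}
The main example is the $m$-photon model, $m\ge2$,
\begin{equation}\label{eq:m}
\Sigma(x,t)=\sigma(x)+\mu_1(x)t+\dots+\mu_{m-1}(x)t^{m-1},\qquad\beta(t)=1+t^{m-1},
\end{equation}
where $0\le\mu_i\in L^\infty(\O)$ and $\mu_{m-1}$ is bounded away from zero. The case $m=2$ is \eqref{eq:2P}. For $1<p<\infty$ we set
\[
E_p(g)=\int_\dO|g|^p\,\beta(|g|)^{p-1/2}\,dS .
\]

We use the following linear result; see \cite[Theorem 9.15, Lemma 9.17]{GT} and \cite[Theorem 1.5.1.2]{Gri}. If $0\le V\in L^\infty(\O)$ and $1<s<\infty$, then
\begin{equation}\label{eq:iso}
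w\mapsto\big((A+V)w,\ w|_\dO\big)\ \text{ is an isomorphism }\ W^{2,s}(\O)\to L^s(\O)\times W^{2-1/s,s}(\dO).
\end{equation}
In particular, $X=\{\zeta\in H^1_0(\O):A\zeta\in L^\infty(\O)\}$ is contained in $C^1(\bar\O)$. Let $\psi\in X$ solve $A\psi=1$. Then $0<\psi\le C\delta$ in $\O$, and $\nabla\psi\ne0$ on $\dO$ by Hopf's lemma.

\begin{definition}
Let $g\in L^1(\dO)$. A \emph{very weak solution} of \eqref{eq:gen} is a function $u\in L^1(\O)$ such that $\delta\,\Sigma(\cdot,|u|)u\in L^1(\O)$ and
\[
\int_\O\big(uA\zeta+\Sigma(x,|u|)u\zeta\big)\,dx=-\int_\dO g\,D\nabla\zeta\cdot\nu\,dS\qquad\text{for all }\zeta\in X .
\]
\end{definition}

By Green's formula, every solution in $W^{2,p}(\O)$ is a very weak solution. So is every weak solution $u\in H^1(\O)$ with $\Sigma(\cdot,|u|)u\in L^1(\O)$. For \eqref{eq:2P}, this includes all weak solutions in $H^1(\O)$.

\section{Theory of the boundary value problem}\label{sec:theory}
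As in \cite{GMR}, solutions will be produced by the following fixed point theorem \cite[Theorem 11.3]{GT}.

\begin{theorem}[Schaefer]\label{th:schaefer}
Let $S$ be a continuous compact map of a Banach space into itself. If the solutions of $v=\theta Sv$, $0\le\theta\le1$, satisfy a common bound, then $Sv=v$ for some $v$.
\end{theorem}

The a priori bounds come from an inequality for level sets. It expresses that absorption of strength $\tau^2$ confines the values above a given level to a boundary layer of width $1/\tau$. The first step of its proof is Kato's inequality \cite{Kato}.

\begin{lemma}[Level sets]\label{le:level}
Let $w\in W^{2,p}(\O)$, $\lambda>0$ and $\tau\ge0$. Suppose that $\sgn(w)Aw\le-\tau^2|w|$ a.e.\ on $\{|w|>\lambda\}$. Then, with $C=C(\O,D)$,
\[
\int_\O(|w|-\lambda)_+\,dx\le\frac{C}{1+\tau}\int_\dO(|w|-\lambda)_+\,dS .
\]
\end{lemma}

\begin{proof}
Let $0\le\zeta\in X$, and let $\eta$ be a smooth convex function with bounded derivative. If $w\in C^\infty(\bar\O)$, then $A\eta(w)\le\eta'(w)Aw$, and Green's formula gives
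\[
\int_\O\big(\eta(w)A\zeta-\zeta\,\eta'(w)Aw\big)\,dx\le-\int_\dO\eta(w)\,D\nabla\zeta\cdot\nu\,dS .
\]
By density this holds for all $w\in W^{2,p}(\O)$. Let $\eta(t)\to(|t|-\lambda)_+$ uniformly, in such a way that $\eta'(t)\to\sgn(t)1_{\{|t|>\lambda\}}$ pointwise and boundedly. For $z=(|w|-\lambda)_+$ we obtain
\begin{equation}\label{eq:kato}
\int_\O z\,(A\zeta+\tau^2\zeta)\,dx\le b_D\int_\dO z\,|\nabla\zeta|\,dS .
\end{equation}
If $\tau\le1$, the choice $\zeta=\psi$ proves the lemma. If $\tau>1$, take $\zeta=1-e^{-\tau\psi}$. Then $|\nabla\zeta|\le C\tau$ and
\[
A\zeta+\tau^2\zeta=\tau e^{-\tau\psi}+\tau^2\Big(e^{-\tau\psi}D\nabla\psi\cdot\nabla\psi+1-e^{-\tau\psi}\Big).
\]
There is $\varepsilon\in(0,1)$ such that $D\nabla\psi\cdot\nabla\psi\ge\varepsilon$ on $\{\psi\le\varepsilon\}$. The bracket is at least $\varepsilon$ on this set, and at least $1-e^{-\varepsilon}$ elsewhere. Thus $A\zeta+\tau^2\zeta\ge c\tau^2$, and \eqref{eq:kato} gives the claim.
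\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\O\subset\R^n$, $n\ge2$, be a bounded $C^{1,1}$ domain, let $D\in W^{1,\infty}(\O)$, and let $\Sigma$ satisfy \eqref{eq:H}. Let $1<p<\infty$ and $g\in L^1(\dO)$. Then \eqref{eq:gen} has a solution $u\in W^{2,p}(\O)$ if and only if
\begin{equation}\label{eq:cond}
g\in W^{2-1/p,p}(\dO)\qquad\text{and}\qquad E_p(g)<\infty .
\end{equation}
In that case $u$ is the only very weak solution, $u\ge0$ whenever $g\ge0$, and
\begin{gather}
\int_\O|u|^p\beta(|u|)^p\,dx\le CE_p(g),\label{eq:abs}\\
C^{-1}\|u\|^p_{W^{2,p}(\O)}\le\|g\|^p_{W^{2-1/p,p}(\dO)}+E_p(g)\le C\|u\|^p_{W^{2,p}(\O)}.\label{eq:two}
\end{gather}
The constant $C$ depends only on $\O$, $D$, $p$ and $K$.
\end{theorem}

\begin{proof}
\emph{Step 1: a priori bounds.} Let $u\in W^{2,p}(\O)$ be a solution. On $\{|u|>\lambda\}$ we have $\Sigma(x,|u|)\ge\tau^2:=(\beta(\lambda)/K-1)_+$. Since $1+\tau\ge(\beta(\lambda)/K)^{1/2}$, Lemma \ref{le:level} yields
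\[
\int_\O(|u|-\lambda)_+\,dx\le C\beta(\lambda)^{-1/2}\int_\dO(|g|-\lambda)_+\,dS\qquad(\lambda>0).
\]
Multiply by $\lambda^{p-2}\beta(\lambda)^p$ and integrate over $\lambda\in(0,\infty)$. For $t>0$,
\[
\int_0^t(t-\lambda)\lambda^{p-2}\beta(\lambda)^p\,d\lambda\ge c\,t^p\beta(t)^p,\qquad
\int_0^t(t-\lambda)\lambda^{p-2}\beta(\lambda)^{p-1/2}\,d\lambda\le\frac{t^p\beta(t)^{p-1/2}}{p(p-1)}.
\]
The first inequality uses $\beta(\lambda)\ge\beta(t)/K$ for $\lambda\ge t/2$, and the second uses monotonicity. Tonelli's theorem now gives \eqref{eq:abs}. Since $|Au|\le K|u|\beta(|u|)$, the first inequality in \eqref{eq:two} follows from \eqref{eq:iso}.

\medskip
\emph{Step 2: existence.} Assume \eqref{eq:cond}. For $j\in\mathbb N$ put
\[
\Sigma_j(x,t)=\Sigma(x,\min\{t,j\}),\qquad\beta_j(t)=\beta(\min\{t,j\}).
\]
These functions are bounded and satisfy \eqref{eq:H} with the same $K$. For $v\in L^p(\O)$, let $Sv\in W^{2,p}(\O)$ have trace $g$ and satisfy $A(Sv)=-\Sigma_j(x,|v|)v$. By \eqref{eq:iso} and Rellich's theorem, $S$ is continuous and compact on $L^p(\O)$.

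If $v=\theta Sv$, then $\sgn(v)Av\le0$ and $v$ has trace $\theta g$. Apply Lemma \ref{le:level} with $\tau=0$ and integrate against $\lambda^{p-2}d\lambda$. This gives $\|v\|_{L^p(\O)}\le C\|g\|_{L^p(\dO)}$. By Theorem \ref{th:schaefer}, the problem with absorption $\Sigma_j$ has a solution $u_j\in W^{2,p}(\O)$.

Since $\beta_j\le\beta$, Step 1 bounds $u_j$ in $W^{2,p}(\O)$ independently of $j$. A subsequence converges, weakly in $W^{2,p}(\O)$ and a.e., to a function $u$ with trace $g$. Along it, $-Au_j=\Sigma_j(x,|u_j|)u_j$ converges to $-Au$ weakly in $L^p$ and to $\Sigma(x,|u|)u$ a.e. The two limits agree, so $u$ solves \eqref{eq:gen}.

\medskip
\emph{Step 3: necessity.} Let $u\in W^{2,p}(\O)$ be a solution. The trace theorem bounds $\|g\|_{W^{2-1/p,p}}$ by $C\|u\|_{W^{2,p}}$, and the equation gives $|u|\beta(|u|)\le K(|u|+|Au|)$. Hence \eqref{eq:cond} and the second inequality in \eqref{eq:two} will follow from
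\begin{equation}\label{eq:trace}
E_p(g)\le C\int_\O\big(|\nabla^2u|^p+|u|^p\beta(|u|)^p\big)\,dx .
\end{equation}
Choose $s_0>0$ such that $(y,s)\mapsto y-s\nu(y)$ is a bi-Lipschitz map of $\dO\times(0,s_0)$ onto a collar in $\O$. By smooth approximation and Fubini's theorem, for a.e.\ $y$ the function $\phi(s)=u(y-s\nu(y))$ lies in $W^{2,p}(0,s_0)$, with $\phi(0)=g(y)$ and $|\phi''(s)|\le|\nabla^2u(y-s\nu(y))|$.

Fix such a point $y$, and put $t=|g(y)|$ and $\ell=s_0\beta(t)^{-1/2}\le s_0$. For $0<s<\ell/2$,
\[
|\phi(0)-2\phi(s)+\phi(2s)|\le s\int_0^{2s}|\phi''|\le\ell^{2-1/p}\|\phi''\|_{L^p(0,\ell)} .
\]
If the right side is at least $t/2$, then
\[
\int_0^\ell|\phi''|^p\,ds\ge(t/2)^p\ell^{1-2p}=c\,t^p\beta(t)^{p-1/2}.
\]
Otherwise $\max\{|\phi(s)|,|\phi(2s)|\}\ge t/6$ for all $s<\ell/2$, so $|\phi|\ge t/6$ on a subset of $(0,\ell)$ of measure at least $\ell/3$. Since $\beta(t/6)\ge K^{-3}\beta(t)$, in this case
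\[
\int_0^\ell|\phi|^p\beta(|\phi|)^p\,ds\ge c\,\ell\,t^p\beta(t)^p=c'\,t^p\beta(t)^{p-1/2}.
\]
Integration over $y\in\dO$ proves \eqref{eq:trace}.

\medskip
\emph{Step 4: uniqueness and positivity.} We use the standard duality argument; compare \cite{BS,MV}. Let $u,\tilde u$ be very weak solutions with data $g\le\tilde g$, and let $w=u-\tilde u$. Since $t\mapsto\Sigma(x,|t|)t$ is non-decreasing, the difference of the absorption terms equals $Vw$, where $V\ge0$ is measurable and $\delta Vw\in L^1(\O)$.

Put $V_j=\min\{V,j\}$, and let $\zeta_j\in X$ solve $(A+V_j)\zeta_j=1_{\{w>0\}}$. Then $0\le\zeta_j\le\psi\le C\delta$, and so $D\nabla\zeta_j\cdot\nu\le0$ on $\dO$. Testing with $\zeta_j$ gives
\[
\int_\O w_+\,dx+\int_\O(V-V_j)w\zeta_j\,dx\le0 .
\]
The second integral tends to zero by dominated convergence. Hence $u\le\tilde u$. This proves uniqueness, and comparison with the zero solution proves the assertion on the sign.
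\end{proof}

\begin{remark}
In \cite[Theorem 3.2]{GMR} the nonlinearity is written as $\mu u^2$ and no smoothness of $\dO$ is specified. The proof there uses the linear $H^2$ estimate, which needs a condition on $\dO$, and it compares non-negative solutions only. We read the theorem in that sense. The restriction on the sign is necessary for the nonlinearity $\mu u^2$. Indeed, let $n=2$ and let $u\ge0$ be the solution. Minimizing the quadratic form of $A+\sigma+2\mu u$ on $H^1_0(\O)$ subject to $\int\mu|w|^3=1$, and rescaling, gives $w>0$ with $(A+\sigma+2\mu u)w=\mu w^2$. Then $u-w$ is a second solution.
\end{remark}

\subsection{Characterization of the critical exponents}
We next specialize to multi-photon absorption, for which the pressure is $\Hc=\Gamma\,\Sigma(x,|u|)u$.

\begin{corollary}\label{co:m}
Let $\Sigma$ be given by \eqref{eq:m}, and put $q=mp-(m-1)/2$.
\begin{enumerate}
\item[(i)] A solution in $W^{2,p}(\O)$ exists if and only if $g\in W^{2-1/p,p}(\dO)\cap L^q(\dO)$.
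\item[(ii)] It exists for every non-negative $g\in W^{2-1/p,p}(\dO)$ if and only if $(m-1)n\le2mp$.
\item[(iii)] If $g=tg_0$, where $g_0\ne0$ is as in \textup{(i)}, then $\|u\|_{W^{2,p}}\asymp\|\Hc\|_{L^p}\asymp t^{q/p}$ as $t\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $E_p(g)\asymp\int_\dO(|g|^p+|g|^q)\,dS$, which gives (i) and \eqref{eq:intro}.

If $n\le2p$, then $W^{2-1/p,p}(\dO)\subset L^q(\dO)$ and the inequality in (ii) holds. If $n>2p$, that inequality is equivalent to $q\le(n-1)p/(n-2p)$, and it again implies the embedding. If it fails, fix $x_0\in\dO$ and put $\alpha=(n-1)/q$. Then $(\alpha+2)p<n$, so $|x-x_0|^{-\alpha}\in W^{2,p}(\O)$, but the trace of this function is not in $L^q(\dO)$. This proves (ii).

Since $q>p$, \eqref{eq:two} gives $\|u\|_{W^{2,p}}\asymp t^{q/p}$. Finally, $c\|\Hc\|_{L^p}\le\|u\|_{W^{2,p}}\le C(t+\|\Hc\|_{L^p})$ by \eqref{eq:iso}, which proves (iii).
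\end{proof}

For $m=p=2$, the admissible illuminations are exactly those in $H^{3/2}\cap L^{7/2}$, the critical dimension is $8$, and the growth exponent is $7/4$.

\begin{remark}
The doubling condition is necessary for \eqref{eq:two}. Let $\O$ be the unit ball, $D=1$ and $\Sigma=\beta$, where $\beta\ge1$ is only continuous and non-decreasing. Put $f(t)=t\beta(t)$ and $F(t)=\int_0^tf$. For a constant $g=t>0$, truncation of $\beta$ at $t$ and the maximum principle give a radial solution with $0\le u\le t$. It satisfies $u'\ge0$ and $u''\le f(u)$, so $u'(1)^2\le2F(t)$. Because $\int_\O f(u)=|\dO|\,u'(1)$ and $f(t)\ge t$, \eqref{eq:iso} gives
\[
\|u\|^p_{W^{2,p}}\le Cf(t)^{p-1}F(t)^{1/2}.
\]
On the other hand, $E_p(g)=|\dO|\,t^{1/2}f(t)^{p-1/2}$. Thus \eqref{eq:two} forces $tF'(t)\le CF(t)$. It follows that $2tf(2t)\le F(4t)\le CF(t)\le Ctf(t)$, so $\beta$ is doubling.
\end{remark}

\section{A numerical scheme for the forward problem}\label{sec:scheme}
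We return to \eqref{eq:2P}. From now on, no regularity of $\dO$ is assumed and $D$ is only measurable. Set
\[
L=A+\sigma,\qquad a(v,w)=\int_\O(D\nabla v\cdot\nabla w+\sigma vw)\,dx,\qquad\|w\|=a(w,w)^{1/2}.
\]
The last expression is an equivalent norm on $H^1_0(\O)$.

We represent an illumination by its linear extension. Thus an \emph{illumination} is a positive function $h\in H^1_{\rm loc}(\O)\cap L^\infty(\O)$ with $Lh=0$, and the boundary condition is $u-h\in H^1_0(\O)$. Apart from the trivial case $h=0$, this covers all non-negative $g$ that are continuous on $\dO$ or are boundary values of bounded $H^1$ functions.

We use the De Giorgi--Moser theory \cite[Theorems 8.16--8.22]{GT}, namely the local maximum principle, the weak and ordinary Harnack inequalities, and the boundedness and interior continuity of solutions with right side in $L^s$, $s>n/2$. We also need the following version of the comparison principle.

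\begin{lemma}[Comparison]\label{le:comp}
Let $\omega\subset\O$ be open, $z\in H^1_0(\omega)$ and $w,\tilde w\in H^1_{\rm loc}(\omega)$.
\begin{enumerate}
\item[(i)] If $0\le V\in L^\infty(\omega)$, $(L+V)w\le0$ and $w\le z$, then $w\le0$.
\item[(ii)] If $w,\tilde w$ are bounded above, $Lw+\mu w_+^2\le0\le L\tilde w+\mu\tilde w_+^2$ and $w-\tilde w\le z$, then $w\le\tilde w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_j\in C_c^\infty(\omega)$ tend to $z$ in $H^1$, and let $a_V$ be the form of $L+V$. The function $y_j=(w-z+z_j)_+$ has compact support, so it is an admissible test function, and $a_V(y_j,y_j)\le a_V(z_j-z,y_j)$. Thus $y_j\to0$, which means $w_+=0$. For (ii), apply (i) to $w-\tilde w$, with $V$ equal to $\mu$ times the difference quotient of $t\mapsto t_+^2$.
\end{proof}

\subsection{Exact rate of the Picard method}
For $0\le v\in L^\infty(\O)$, let $Tv$ be the solution of
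\[
(L+\mu v)\,Tv=0,\qquad Tv-h\in H^1_0(\O).
\]
It exists and is unique by the Lax--Milgram lemma. The scheme of \cite[Algorithm 4.1]{GMR} is as follows.

\begin{algorithm}[Picard iteration]\label{al}
Choose $0\le u_0\in L^\infty(\O)$. For $k=0,1,2,\dots$, compute $u_{k+1}=Tu_k$.
\end{algorithm}

Its behavior is governed by the numbers
\[
\Lambda(v)=\sup_{0\ne\phi\in H^1_0(\O)}\frac{1}{\|\phi\|^2}\int_\O\mu v\phi^2\,dx,\qquad\rho(v)=\frac{\Lambda(v)}{1+\Lambda(v)},
\]
both of which are non-decreasing in $v$.

\begin{theorem}\label{th:picard}
For every illumination $h$ there is a unique bounded $u\ge0$ with $Lu+\mu u^2=0$ and $u-h\in H^1_0(\O)$. Put $\Lambda=\Lambda(u)$ and $\rho=\rho(u)<1$. For every initial guess, the iterates of Algorithm \ref{al} satisfy
\begin{gather}
\|u_k-u\|\le(1+\Lambda)\,\rho^{k/2-1}\,\|h-u\|\qquad(k\ge3),\label{eq:global}\\
\limsup_{k\to\infty}\|u_k-u\|^{1/k}\le\rho .\label{eq:asym}
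\end{gather}
If $u_0=0$, then $\|u_k-u\|^{1/k}\to\rho$.
\end{theorem}

\begin{proof}
\emph{Step 1: bracketing.} Lemma \ref{le:comp}(i) gives $0\le Tv\le h$. Since $h\notin H^1_0(\O)$, we have $Tv\not\equiv0$, so $Tv>0$ by Harnack's inequality. The identity
\[
(L+\mu v)(Tv-T\tilde v)=\mu(\tilde v-v)T\tilde v
\]
shows that $T$ reverses order. Let $v_0=0$ and $v_{k+1}=Tv_k$. Then
\[
0=v_0\le v_2\le v_4\le\dots\le v_5\le v_3\le v_1=h .
\]
As $v_0\le u_1\le v_1$, each $u_k$ with $k\ge1$ lies between $v_{k-1}$ and $v_k$.

\medskip
\emph{Step 2: the width of the bracket.} Put $d_k=(-1)^k(v_{k+1}-v_k)$. Then $0\le d_k\le d_{k-1}$ and $d_k\in H^1_0(\O)$ for $k\ge1$. The equations for $v_{k+1}$ and $v_k$ share the factor $\mu v_k$, and subtracting them gives
\begin{equation}\label{eq:d}
Ld_k=\mu v_k(d_{k-1}-d_k)\qquad(k\ge1).
\end{equation}
Define $B_k$ on $H^1_0(\O)$ by $a(B_k\phi,\chi)=\int\mu v_k\phi\chi$. With respect to $a$, this operator is self-adjoint and non-negative, with norm $\Lambda(v_k)$. For $k\ge2$, \eqref{eq:d} reads $d_k=(I+B_k)^{-1}B_kd_{k-1}$. By the spectral theorem,
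\begin{equation}\label{eq:contr}
\|d_k\|\le\rho(v_k)\|d_{k-1}\|\qquad(k\ge2).
\end{equation}
Since $\rho(v_k)\le\rho(h)<1$, the uniformly bounded functions $v_k-h$ converge in $H^1_0(\O)$. The limit $u$ of $v_k$ is a solution. Every bounded non-negative solution is a fixed point of $T$, so it lies in all the brackets and equals $u$.

For even $k$ we have $v_k\le u$, and hence $\rho(v_k)\le\rho$. For odd $k$ we use only $\rho(v_k)\le1$. Therefore
\begin{equation}\label{eq:half}
\|d_k\|\le\rho^{\lfloor k/2\rfloor}\|d_1\|\qquad(k\ge1).
\end{equation}

\emph{Step 3: upper bounds.} For $k\ge1$, the error $e_k=u_k-u\in H^1_0(\O)$ satisfies $|e_k|\le d_{k-1}$ and
\begin{equation}\label{eq:e}
(L+\mu u_k)e_{k+1}=-\mu ue_k .
\end{equation}
Testing the equation for $e_k$ with $e_k$, we find
\begin{equation}\label{eq:ed}
\|e_k\|^2\le\int_\O\mu u\,d_{k-1}d_{k-2}\,dx\le\Lambda\|d_{k-1}\|\,\|d_{k-2}\|\qquad(k\ge3).
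\end{equation}
By \eqref{eq:half}, the right side is at most $\Lambda\rho^{k-2}\|d_1\|^2$.

To estimate $d_1=h-v_2$, put $y=u-v_2$. Then $(L+\mu h)y=\mu u(h-u)$, so
\[
\|y\|^2+\int_\O\mu hy^2\,dx\le\int_\O\mu uy^2\,dx+\frac14\int_\O\mu u(h-u)^2\,dx .
\]
Since $u\le h$, this gives $\|y\|\le\frac12\sqrt\Lambda\,\|h-u\|$, and hence $\|d_1\|\le(1+\frac12\sqrt\Lambda)\|h-u\|$. As $\sqrt\Lambda+\frac12\Lambda\le1+\Lambda$, we obtain \eqref{eq:global}.

The H\"older and Sobolev inequalities give $|\Lambda(v_k)-\Lambda|\le C\|v_k-u\|_{L^n}\to0$. Thus $\rho(v_k)\to\rho$, and \eqref{eq:asym} follows from \eqref{eq:contr} and \eqref{eq:ed}.

\medskip
\emph{Step 4: lower bound.} Let $u_0=0$, so that $u_k=v_k$. We have $d_0=h>0$ and $(L+\mu v_k)d_k=\mu v_kd_{k-1}$, so every $d_k$ is positive by the weak Harnack inequality. Fix an even $j\ge2$. By compactness, the supremum $\Lambda(v_j)>0$ is attained at some $\phi\ge0$, and $B_j\phi=\Lambda(v_j)\phi$. Put
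\[
I_k=\int_\O\mu v_j\phi\,d_k\,dx=\Lambda(v_j)\,a(d_k,\phi)>0\qquad(k\ge1).
\]
For $k\ge j$ we have $v_k\ge v_j$ and $d_{k-1}\ge d_k$. Testing \eqref{eq:d} with $\phi$ therefore gives $I_k/\Lambda(v_j)\ge I_{k-1}-I_k$, that is, $I_k\ge\rho(v_j)I_{k-1}$. Hence $\liminf\|d_k\|^{1/k}\ge\rho(v_j)$.

By \eqref{eq:e}, $\|e_{k+1}\|\le\Lambda\|e_k\|$, so $\|d_k\|\le(1+\Lambda)\|e_k\|$. Letting $j\to\infty$ yields $\liminf\|e_k\|^{1/k}\ge\rho$.
\end{proof}

\subsection{Uniformity with respect to the illumination}
Let $\Lambda_*\in(0,\infty]$ and $\rho_*\in(0,1]$ be the suprema of $\Lambda(u)$ and $\rho(u)$ over all illuminations. By Theorem \ref{th:picard}, $\rho_*$ is exactly the supremum of the asymptotic rates of Algorithm \ref{al}. Moreover, $\rho_*<1$ if and only if $\Lambda_*<\infty$. We relate this property to Hardy's inequality
\begin{equation}\label{eq:hardy}
\int_\O\frac{\phi^2}{\delta^2}\,dx\le C_H\int_\O|\nabla\phi|^2\,dx\qquad\text{for all }\phi\in H^1_0(\O).
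\end{equation}
This inequality holds in all bounded Lipschitz domains and in all bounded simply connected planar domains \cite{Anc}.

\begin{theorem}\label{th:hardy}
\begin{enumerate}
\item[(i)] If \eqref{eq:hardy} holds, then $\Lambda_*\le C(n,b_D/a_D)\,C_H\,b_\mu/a_\mu$. In particular, $\rho_*<1$.
\item[(ii)] Let $n\in\{2,3\}$, and suppose that $B\setminus\O$ has positive capacity for every ball $B$ centered on $\dO$. If $\rho_*<1$, then \eqref{eq:hardy} holds.
\end{enumerate}
\end{theorem}

The assumption in (ii) only excludes portions of the boundary that are invisible to $H^1_0(\O)$, such as isolated points.

\begin{proof}
(i) We use the Keller--Osserman bound \cite{Kel,Oss}, and recall its proof for measurable coefficients. Let $x_0\in\O$ and $r=\delta(x_0)$. Let $0\le\eta\in C_c^\infty(B_r(x_0))$ equal $1$ on $B_{r/2}(x_0)$, with $|\nabla\eta|\le4/r$. Testing the equation with $u\eta^6$ and completing the square gives
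\[
a_\mu\int u^3\eta^6\le9b_D\int u^2\eta^4|\nabla\eta|^2\le9b_D\Big(\int u^3\eta^6\Big)^{2/3}\Big(\int|\nabla\eta|^6\Big)^{1/3}.
\]
Since $Au\le0$, the local maximum principle yields
\begin{equation}\label{eq:KO}
u(x_0)\le C\Big(r^{-n}\int_{B_{r/2}(x_0)}u^3\Big)^{1/3}\le C(n,b_D/a_D)\,\frac{b_D}{a_\mu}\,\delta(x_0)^{-2}.
\end{equation}
Together with \eqref{eq:hardy}, this proves (i).

\medskip
(ii) Let $u^M$ be the solution with constant boundary value $M>0$, so that $0\le M-u^M\in H^1_0(\O)$. By Lemma \ref{le:comp}(ii), $u\le u^M$ whenever $h\le M$. In particular $u^M$ increases with $M$ to a function $U$. By monotone convergence, in any domain and any dimension,
\begin{equation}\label{eq:U}
\int_\O\mu U\phi^2\,dx\le\Lambda_*\|\phi\|^2\qquad(0\neq\phi\in H^1_0(\O)).
\end{equation}
It therefore suffices to prove $U\ge c\,\delta^{-2}$.

Fix $x_0\in\O$, put $r=\delta(x_0)$, and replace $u$ by $r^2u(x_0+r\,\cdot)$. The bounds on $D$ and $\mu$ are preserved, and the new $\sigma$ is at most $b_\sigma(\operatorname{diam}\O)^2$. We may thus assume $x_0=0$ and $\delta(0)=1$. We must show $U(0)\ge c$, where all constants depend only on these bounds. Extend the coefficients to $B_3$ with the same bounds, and let $G$ be the inverse of $L$ on $H^1_0(B_3)$. Since $n\le3$,
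\[
\|GF\|_{L^\infty}\le C\|F\|_{L^2}.
\]

The compact set $E=\bar B_2\setminus\O$ has positive capacity. A multiple of its capacitary potential \cite{Sta} is a bounded function $0\le P\in H^1_0(B_3)$ for which $LP$ is a probability measure $\pi$ supported in $E$. For $F\in L^2(B_3)$ we have
\[
\int PF\,dx=\int GF\,d\pi ,
\]
and so $\|P\|_{L^2}\le C$. Now take $F=1_{B_{1/2}}$. For a fixed non-negative bump function $\chi$ in $B_{1/2}$, the Cauchy--Schwarz inequality gives $\int F\,GF\ge(\int\chi)^2/a(\chi,\chi)\ge c$. By the weak Harnack inequality, $GF\ge c$ on $\bar B_2$. Hence $\int_{B_{1/2}}P\ge c$.

Put $Q=G(\mu P^2)\ge0$. Then $\int Q=\int\mu P^2\,G1\le C$. For a small fixed $\kappa>0$, the function $w=\kappa P-\kappa^2Q$ therefore satisfies $\int_{B_{1/2}}w\ge c$. In $\O\cap B_3$ we have
\[
Lw=-\kappa^2\mu P^2\le-\mu w_+^2 .
\]
If $M\ge\sup w$, then $w-u^M\le\min\{w_+,M-u^M\}\in H^1_0(\O\cap B_3)$. Lemma \ref{le:comp}(ii) gives $w\le u^M$, so $\int_{B_{1/2}}u^M\ge c$. By \eqref{eq:KO}, the potential $\sigma+\mu u^M$ is bounded in $B_{3/4}$ independently of $M$. Harnack's inequality now gives $U(0)\ge u^M(0)\ge c$.
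\end{proof}

\begin{remark}
If $h\le M$, then $\|h-u\|^2=\int\mu u^2(h-u)\le b_\mu|\O|M^3$. Under \eqref{eq:hardy}, estimate \eqref{eq:global} thus shows that $C\log(2+M/\varepsilon)$ iterations reach an accuracy $\varepsilon\in(0,1)$ in $H^1$. Here $C$ is independent of the illumination and of the initial guess.
\end{remark}

\begin{remark}
The case $\rho_*=1$ occurs in the plane. From the unit disc, remove the closed discs with centers $x_j=(1-2^{-j},0)$ and radii $r_j=2^{-j^2}$, $j\ge3$. Cut-off functions equal to $1$ on $\{2r_j<|x-x_j|<2^{-j-3}\}$ can be chosen in $H^1_0(\O)$ with bounded Dirichlet integrals. For these functions the left side of \eqref{eq:hardy} tends to infinity.
\end{remark}

\section{Explicit rates}\label{sec:explicit}
For constant diffusion, the size and the shape of a convex medium drop out of the bound.

\begin{theorem}\label{th:24}
Let $D$ be a positive scalar constant.
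\begin{enumerate}
\item[(i)] Let $\O\subset\R^n$ be convex, or smooth with non-negative mean curvature. Then $\Lambda_*\le24\,b_\mu/a_\mu$. If $\mu$ is constant, then $\Lambda_*=24$ and
\[
\rho_*=\frac{24}{25}.
\]
\item[(ii)] Let $\O\subset\R^2$ be simply connected. Then $\Lambda_*\le72\,b_\mu/a_\mu$. If $\mu$ is constant, then $\rho_*\le72/73$.
\end{enumerate}
\end{theorem}

\begin{proof}
Dividing the equation by $D$, we may assume $D=1$. Every solution then satisfies $\Delta(a_\mu u)\ge(a_\mu u)^2$.

\medskip
\emph{Upper bound in} (i). Let $\phi\in C_c^\infty(\O)$. Choose a smooth domain $\omega\subset\O$ with non-negative mean curvature that contains the support of $\phi$. Let $W\in C^\infty(\bar\omega)$ be the positive solution of $\Delta W=W^2$ with a constant boundary value $M\ge a_\mu\sup u$. Lemma \ref{le:comp}(ii), applied to this equation, gives $a_\mu u\le W$ in $\omega$.

We claim that
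\begin{equation}\label{eq:P}
Z:=|\nabla W|^2-\tfrac23W^3\le0 .
\end{equation}
This is a gradient bound of the kind due to Payne \cite{Pay} and Modica \cite{Mod}, and we include the argument. Differentiation gives
\[
\Delta Z=2|\nabla^2W|^2-2W^4,\qquad\nabla^2W\,\nabla W=W^2\nabla W+\tfrac12\nabla Z .
\]
On $\{Z>0\}$ the gradient of $W$ is bounded away from zero, and these identities imply
\[
\Delta Z\ge2W^2|\nabla W|^{-2}\,\nabla W\cdot\nabla Z .
\]
If $Z$ had a positive maximum at an interior point, it would be constant by the strong maximum principle. This is impossible, since $Z<0$ at an interior minimum of $W$. At a positive maximum on $\partial\omega$, Hopf's lemma would give $\partial_\nu Z>0$. However, if $H\ge0$ is the sum of the principal curvatures, then $\Delta W=W_{\nu\nu}+HW_\nu$ on $\partial\omega$, and
\[
\partial_\nu Z=2W_\nu(W_{\nu\nu}-W^2)=-2HW_\nu^2\le0 .
\]
This proves \eqref{eq:P}.

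Put $Y=\nabla\log W$. Then $\nabla\cdot Y=W-|Y|^2$, and $|Y|^2\le\frac23W$ by \eqref{eq:P}. Integration by parts gives
\[
\int(W-|Y|^2)\phi^2=-2\int\phi\,Y\cdot\nabla\phi\le\frac14\int|Y|^2\phi^2+4\int|\nabla\phi|^2 .
\]
Since $W-\frac54|Y|^2\ge\frac16W$, we get $\int W\phi^2\le24\int|\nabla\phi|^2$. Thus $\Lambda(u)\le24\,b_\mu/a_\mu$.

\medskip
\emph{Lower bound in} (i). Replacing $u$ by $\mu u$, we may assume $\mu=1$. Choose a ball in $\O$ whose closure touches $\dO$. At the point of contact there is also an exterior ball, of radius $r_0$ say. Place this point at the origin, with inner normal $\mathbf e=(0,\dots,0,1)$. Then $t(x)=|x+r_0\mathbf e|-r_0$ is positive in $\O$.

Fix $0<\kappa<6$. For $s,N>0$ put $\theta=t+s$ and $w=\kappa\theta^{-2}-N$. On $\omega=\{x\in\O:w>0\}$ we have $\theta^2<\kappa/N$ and
\[
\Delta w-\sigma w-w^2\ge\kappa\theta^{-4}\Big(6-\kappa-\frac{2(n-1)}{r_0}\theta-b_\sigma\theta^2\Big).
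\]
The right side is non-negative if $N$ is large, independently of $s$. For $M\ge\kappa s^{-2}$ we have $w-u^M\le\min\{w_+,M-u^M\}\in H^1_0(\omega)$, so $w\le u^M$ by Lemma \ref{le:comp}(ii). Letting $s\to0$ gives
\[
U\ge\kappa t^{-2}-N\qquad\text{in }\O .
\]

Let $0\ne\phi\in C_c^\infty(\{x_n>0\})$. For small $\varepsilon$, the function $\phi(\cdot/\varepsilon)$ is supported in the interior ball. Moreover, $t(\varepsilon x)/\varepsilon\to x_n$ locally uniformly. Inserting $\phi(\cdot/\varepsilon)$ in \eqref{eq:U} and letting $\varepsilon\to0$, we find
\[
\kappa\int\frac{\phi^2}{x_n^2}\,dx\le\Lambda_*\int|\nabla\phi|^2\,dx .
\]
The best constant in Hardy's inequality on a half-space is $4$. Hence $\Lambda_*\ge4\kappa$, and we let $\kappa\to6$.

\medskip
\emph{Proof of} (ii). Let $R$ be the conformal radius of $\O$. It is defined by $R(f(z))=(1-|z|^2)|f'(z)|$, where $f$ is any conformal map of the unit disc onto $\O$, and it satisfies $\Delta\log R=-4R^{-2}$. Koebe's theorem gives $R\le4\delta$, and Bieberbach's inequality gives $|\nabla R|(f(0))=|f''(0)/f'(0)|\le4$; see \cite{Pom}. Since $f(0)$ is arbitrary,
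\[
\Delta R^{-2}=(8+4|\nabla R|^2)R^{-4}\le72R^{-4}\qquad\text{in }\O .
\]
Thus $W=72R^{-2}$ satisfies $\Delta W\le W^2$ and tends to infinity at $\dO$. Comparison on $\{W<M\}$, with $M>a_\mu\sup u$, shows that $a_\mu u\le W$ in $\O$.

Finally, $\int R^{-2}\phi^2\le\int|\nabla\phi|^2$ for $\phi\in C_c^\infty(\O)$. Indeed, both sides are conformally invariant, and in the half-plane, where $R=2x_2$, this is Hardy's inequality. Hence $\Lambda(u)\le72\,b_\mu/a_\mu$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have characterized the illuminations for which the forward problem of 2P-PAT has a strong solution, together with the size of that solution. The characterization holds in all dimensions, for all $1<p<\infty$ and for all absorption laws satisfying \eqref{eq:H}. For the Picard solver, we have found the exact rate and shown that its uniformity in the illumination is governed by Hardy's inequality. One quantitative question remains open here. The asymptotic rate in \eqref{eq:asym} is sharp, but the bound \eqref{eq:global}, which holds from the third step on, has the exponent $k/2$. We do not know whether it can be replaced by $k$ with a constant independent of the illumination.

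\end{document}
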